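\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A short proof of De Vito's theorem on\\
complete conditional type structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A type structure is \textit{complete} if each conditional belief about the
primitive uncertainty and the co-player's type is held by some type. For
metrizable spaces and countably many Borel conditioning events, De Vito (2023a)
proved that a complete structure generates every finite-order hierarchy of
conditional beliefs if it is Souslin, and every infinite hierarchy if it is
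compact and continuous. We give a short proof of both statements. All the
measures of one conditional belief are lifted to the type set by a single Borel
map, which we construct directly. The proof invokes no selection theorem, uses
no universally measurable sets, and does not need spaces of beliefs to be
Souslin.
\end{abstract}

\section{Introduction}

\textit{Conditional probability systems} (CPSs) describe a player who may be
surprised during a sequential game. A CPS lists one probability measure for each
event that the player may learn, and the measures are tied together by the chain
rule. Reasoning about an opponent gives rise to a hierarchy of such systems: one
on the primitive uncertainty, a second that also covers the opponent's first
system, and so forth. Battigalli and Siniscalchi (1999) encode these hierarchies
in \textit{type structures}.

A structure is \textit{complete} (Brandenburger 2003) when its belief maps are
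onto. This alone does not guarantee that every hierarchy is present (Friedenberg
and Keisler 2021). De Vito (2023a, Theorem 1), extending a theorem of
Friedenberg (2010) on ordinary probabilities, gives conditions that do. Let all
spaces be metrizable, let the space of primitive uncertainty be Souslin, and let
each player have countably many Borel conditioning events. Then:

(i) a complete Souslin structure is \textit{finitely terminal}: it matches any
type of any other structure up to any given order;

(ii) a complete, compact and continuous structure is \textit{terminal}: it
matches any such type at all orders simultaneously.

The purpose of this paper is to prove the theorem with fewer tools. The
difficulty lies in one step of an induction. Given a CPS about the opponent's
$n$-th order hierarchies, one must lift it to a CPS about the opponent's types.
If the map from types to $n$-th order hierarchies had a Borel right inverse, one
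could push the CPS forward along it. But a Borel surjection need not have a
Borel right inverse. De Vito therefore proves that the spaces of hierarchies are
Souslin, obtains a universally measurable right inverse from von Neumann's
selection theorem, and extends the CPS to the universally measurable sets in
order to push it forward.

We fix the CPS first and choose the inverse afterwards. The countably many
measures of the CPS are dominated by a single finite measure, so the inverse may
be wrong on a null set of that measure. Such an inverse can be taken Borel, and
an elementary construction produces it (Lemma \ref{lem:inverse}). As a result,
we only ever measure Borel sets, the chain rule is inherited by taking
preimages, and the spaces of hierarchies need only be separable and metrizable.
Beyond basic topology and measure theory, we rely on the two standard facts in
Section \ref{sec:prelim}. Neither concerns selections or extensions of measures.

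\paragraph{Related literature}

The theorem and its framework are De Vito's. The only earlier proof we know is
the one in De Vito (2023a), which is outlined in De Vito (2023b). We keep its
induction on the order of beliefs, and its idea of moving all conditional
measures along the same map. The compactness argument for (ii) is due to
Friedenberg (2010). What we change is the lifting step, and with it the theory
needed to support that step. Section \ref{sec:discussion} compares the two
proofs.

The statement of Lemma \ref{lem:inverse} is classical. It is a form of the
almost-everywhere measurable choice theorem (von Neumann 1949, Aumann 1969). Our
proof of it joins two known devices: the measurable hulls of the
Szpilrajn-Marczewski theorem, and the least-index rule of the Jankov--von
Neumann theorem (see Kechris 1995, Sections 29 and 18). Applying the rule to the
hulls gives a Borel map at once, so neither theorem has to be established.
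Dominating countably many measures by a weighted sum is also a familiar device
(e.g., Halmos and Savage 1949).

\paragraph{Structure of the paper}

Sections \ref{sec:prelim}--\ref{sec:types} contain the background and the
definitions. The theorem is stated and proved in Section \ref{sec:terminal}, and
Section \ref{sec:discussion} comments on the argument. The two lemmas are proved
in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\N:=\{1,2,\dots\}$. Products carry the product topology, and subsets the
relative topology. A metrizable space is \textbf{Souslin} if it is a continuous
image of a Polish space. Thus compact metrizable spaces are Souslin, and Souslin
spaces are separable. Recall that a map into a countable product of separable
metrizable spaces is Borel exactly when its coordinates are.

For metrizable $X$, the symbol $\Delta(X)$ stands for the Borel probability
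measures on $X$, with the coarsest topology that makes
$\nu\mapsto\int\varphi\,d\nu$ continuous for all bounded continuous $\varphi$.

\begin{fact}\label{fact:measures}
Let $X$ be metrizable. For each Borel set $A\subseteq X$, the map
$\nu\mapsto\nu(A)$ is Borel on $\Delta(X)$. If $X$ is separable, then
$\Delta(X)$ is separable and metrizable, and these maps generate its Borel
$\sigma$-algebra.
\end{fact}

\begin{fact}\label{fact:polish}
Let $P$ be a non-empty Polish space.\newline
(i) Any Borel map from $P$ to a separable metrizable space is continuous for
some finer Polish topology on $P$.\newline
(ii) There is a continuous surjection from $\N^{\N}$ onto $P$.
\end{fact}

For Fact \ref{fact:measures}, see Gaudard and Hadwin (1989, Theorems 2.2 and
2.3) and Aliprantis and Border (2006, Theorem 15.12). It serves only to set up
the hierarchies. For Fact \ref{fact:polish}, see Kechris (1995, Theorems 13.11
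and 7.9).

\section{Conditional probability systems}\label{sec:cps}

Fix a non-empty separable metrizable space $S$ and a countable family $\B$ of
non-empty Borel subsets of $S$, the \textbf{conditioning events}. All beliefs
below live on products $S\times Y$. We write $\mu_B$ for the belief conditional
on $B\times Y$.

\begin{definition}\label{def:cps}
Let $Y$ be metrizable. A \textbf{CPS} on $S\times Y$ is a family
$\mu=(\mu_B)_{B\in\B}\in\Delta(S\times Y)^{\B}$ with two properties:\newline
(i) $\mu_B(B\times Y)=1$ for each $B\in\B$;\newline
(ii) $\mu_C(A)=\mu_B(A)\,\mu_C(B\times Y)$ whenever $B,C\in\B$, $B\subseteq C$,
and $A\subseteq B\times Y$ is Borel.
\end{definition}

Property (ii) is the chain rule. The CPSs form a subspace
$\Delta^{\B}(S\times Y)$ of $\Delta(S\times Y)^{\B}$. By Fact
\ref{fact:measures}, this subspace is separable and metrizable whenever $Y$ is.

Let $f:Y\to Z$ be Borel, with $Z$ separable and metrizable. Then
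$\hat f(s,y):=(s,f(y))$ is a Borel map from $S\times Y$ to $S\times Z$. The
\textbf{image} $f_*\mu$ of a CPS $\mu$ is given by
\begin{equation*}
(f_*\mu)_B(A):=\mu_B\bigl(\hat f^{-1}(A)\bigr).
\end{equation*}
Note that $(f\circ g)_*=f_*\circ g_*$. The following routine lemma (cf.\ De Vito
2023a, Lemma 2) is proved in Appendix A.

\begin{lemma}\label{lem:image}
Let $Y$ be metrizable, $Z$ separable and metrizable, and $f:Y\to Z$ Borel. Then
$f_*$ is a Borel map from $\Delta^{\B}(S\times Y)$ into
$\Delta^{\B}(S\times Z)$. It is continuous if $f$ is.
\end{lemma}

\section{Type structures and hierarchies of conditional beliefs}
\label{sec:types}

There are two players; when one is called $i$, the other is called $j$. The
following are fixed for the rest of the paper:
\begin{itemize}
\item a non-empty separable metrizable space $S$ of \textbf{primitive
uncertainty};\footnote{De Vito takes $S$ to be Souslin, which is a special
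case.}
\item for each player $i$, a countable family $\B_i$ of non-empty Borel subsets
of $S$.
\end{itemize}
Up to notation, the definitions below are those of De Vito (2023a).

\subsection{Type structures}

\begin{definition}
A \textbf{type structure} $\T$ gives each player $i$ a non-empty metrizable
space $T_i$ of types and a Borel map
$\beta_i:T_i\to\Delta^{\B_i}(S\times T_j)$. It is \textbf{Souslin} or
\textbf{compact} when both spaces $T_i$ are so, \textbf{continuous} when both
maps $\beta_i$ are continuous, and \textbf{complete} when both maps $\beta_i$
are onto.
\end{definition}

\subsection{The spaces of hierarchies}

Let $H_i^0$ consist of the empty sequence alone, and put
$H_i^1:=\Delta^{\B_i}(S\times H_j^0)$, the space of CPSs on $S$. For $n\geq1$,
let $\pi_j^n:H_j^n\to H_j^{n-1}$ delete the last entry of a sequence, and put
\begin{equation}\label{eq:H}
H_i^{n+1}:=\bigl\{(\mu^1,\dots,\mu^{n+1})\in
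H_i^n\times\Delta^{\B_i}(S\times H_j^n):(\pi_j^n)_*\mu^{n+1}=\mu^n\bigr\}.
\end{equation}
By induction, every $H_i^n$ is separable and metrizable. The set $H_i$ of
\textbf{hierarchies} consists of the infinite sequences $(\mu^1,\mu^2,\dots)$
such that $(\mu^1,\dots,\mu^n)\in H_i^n$ for all $n$.

The equality in (\ref{eq:H}) is called \textbf{coherence}. It recovers each
entry from the next one, which gives the following.

\begin{remark}\label{rem:last}
An element of $H_i^{n+1}$ is determined by its last entry.
\end{remark}

\subsection{From types to hierarchies}

Given a type structure $\T$, let $h_i^0:T_i\to H_i^0$ be the constant map, and
define recursively
\begin{equation}\label{eq:h}
h_i^{n+1}(t):=\bigl(h_i^n(t),\,(h_j^n)_*\beta_i(t)\bigr).
\end{equation}

\begin{remark}\label{rem:maps}
Each $h_i^n$ is a Borel map from $T_i$ into $H_i^n$. It is continuous if $\T$
is.
\end{remark}

Indeed, measurability and continuity pass from $n$ to $n+1$ by Lemma
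\ref{lem:image}. Coherence holds because, for $n\geq1$, we have
$(\pi_j^n)_*(h_j^n)_*\beta_i(t)=(h_j^{n-1})_*\beta_i(t)$, and this is the last
entry of $h_i^n(t)$.

The hierarchy $h_i(t)\in H_i$ \textbf{generated} by $t$ is the sequence whose
initial segments are the $h_i^n(t)$.

\section{Terminal type structures}\label{sec:terminal}

Let $\T^*$ range over all type structures with the same $S$ and the same
conditioning events as $\T$. Its type sets and maps are marked with a star.

\begin{definition}
A type structure $\T$ is \textbf{finitely terminal} if
$h_i^{*,n}(T_i^*)\subseteq h_i^n(T_i)$ for all $\T^*$, $i$ and $n$. It is
\textbf{terminal} if $h_i^*(T_i^*)\subseteq h_i(T_i)$ for all $\T^*$ and $i$.
\end{definition}

\begin{theorem}[De Vito 2023a]\label{thm:main}
Let $S$ and the countable families $\B_i$ be as in Section \ref{sec:types}, and
let $\T$ be a complete type structure.\newline
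(i) If $\T$ is Souslin, then $h_i^n(T_i)=H_i^n$ for all $i$ and $n$, and $\T$ is
finitely terminal.\newline
(ii) If $\T$ is compact and continuous, then $h_i(T_i)=H_i$ for all $i$, and
$\T$ is terminal.
\end{theorem}

The proof uses the next lemma, which involves one measure and no conditioning.
It is proved in Appendix B.

\begin{lemma}\label{lem:inverse}
Let $f$ be a Borel map from a non-empty Souslin space $Y$ onto a separable
metrizable space $Z$, and let $\lambda$ be a finite Borel measure on $Z$. There
are a Borel map $g:Z\to Y$ and a Borel set $N\subseteq Z$ such that
$\lambda(N)=0$ and $f(g(z))=z$ for all $z\notin N$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:main}}. By Remark \ref{rem:maps}, the
maps $h_i^{*,n}$ and $h_i^*$ of any structure take values in $H_i^n$ and $H_i$.
So only the two surjectivity statements need proof.

Part (i): We use induction on $n$, for both players together. The map $h_i^0$ is
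onto because $T_i\neq\emptyset$. Assume that $h_j^n$ is onto, and take
$\eta\in H_i^{n+1}$, with last entry $\mu\in\Delta^{\B_i}(S\times H_j^n)$. List
$\B_i$ as a finite or infinite sequence $B_1,B_2,\dots$, and define a finite
Borel measure on $H_j^n$ by
\begin{equation}\label{eq:lambda}
\lambda(E):=\sum_k 2^{-k}\mu_{B_k}(S\times E).
\end{equation}
Lemma \ref{lem:inverse} gives a Borel map $g:H_j^n\to T_j$ such that
$h_j^n\circ g$ is the identity outside a Borel set $N$ with $\lambda(N)=0$. By
(\ref{eq:lambda}), the set $S\times N$ is null for every $\mu_B$. Hence
$(h_j^n\circ g)_*\mu=\mu$.

By Lemma \ref{lem:image}, $g_*\mu$ is a CPS on $S\times T_j$. Since $\T$ is
complete, $g_*\mu=\beta_i(t)$ for some $t\in T_i$. By (\ref{eq:h}), the last
entry of $h_i^{n+1}(t)$ is
\begin{equation*}
(h_j^n)_*\beta_i(t)=(h_j^n\circ g)_*\mu=\mu.
\end{equation*}
Remark \ref{rem:last} now gives $h_i^{n+1}(t)=\eta$.

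Part (ii): Take $(\mu^1,\mu^2,\dots)\in H_i$, and consider the decreasing sets
\begin{equation*}
K_n:=\{t\in T_i:h_i^n(t)=(\mu^1,\dots,\mu^n)\}.
\end{equation*}
They are closed by Remark \ref{rem:maps}. They are non-empty by part (i), as a
compact structure is Souslin. Since $T_i$ is compact, they have a common point
$t$, and $h_i(t)=(\mu^1,\mu^2,\dots)$.\hfill$\blacksquare$

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the original proof}

The inductive step in De Vito (2023a) draws on four results, cited here by his
numbering.
\begin{enumerate}
\item Spaces of CPSs over Souslin spaces are Souslin, and so are the $H_i^n$
(Lemma 1 and Remark 1). This rests on the Souslin property of spaces of
measures, on a change of topology that makes the conditioning events clopen, and
on a closedness lemma of Battigalli and Siniscalchi (1999).
\item A Borel surjection between Souslin spaces has a universally measurable
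right inverse (Theorem C.1, quoted from the literature). This includes the
universal measurability of analytic sets.
\item Products of universally measurable maps are universally measurable (Fact
C.1).
\item A CPS still satisfies the chain rule after extension to the universally
measurable sets (proof of Lemma 3).\footnote{The verification given there treats
a non-Borel universally measurable set as null, which it need not be. The claim
is nevertheless true: replace the set by a Borel subset that has the same
measure under both of the conditional measures involved.}
\end{enumerate}
None of the four is used here. Formula (\ref{eq:lambda}) and Appendix B take
their place. The only result quoted in Appendix B is Fact \ref{fact:polish},
whose first part is a version of the change of topology already needed in item
1. Starting the induction at order zero also removes the separate argument for
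first-order beliefs. Finally, we do not construct the canonical type structure.
That saving is only expository, since De Vito needs the structure for his
converse statements and not for this theorem.

\paragraph{The role of the assumptions}

The Souslin property of the type sets is used to parametrize them by $\N^{\N}$.
Countability of $\B_i$, a standing assumption of the original theorem, keeps the
spaces $H_i^n$ separable and metrizable and allows the sum in (\ref{eq:lambda}).
Our map $g$ depends on the CPS being lifted, whereas De Vito's right inverse
serves all CPSs at once. The theorem does not need that uniformity, because
completeness is applied to one CPS at a time.

\paragraph{Other kinds of beliefs}

The conditions in Definition \ref{def:cps} are inspected only in Lemma
\ref{lem:image}. The proof is therefore unchanged if the spaces
$\Delta^{\B_i}(S\times Y)$ are replaced throughout by any subspaces of
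$\Delta(S\times Y)^{\B_i}$ that the maps $f_*$ preserve. The consistent CPSs
treated in De Vito (2023a, Supplementary Appendix, Section E) are an example.

\section*{Appendix A. Proofs for Section \ref{sec:cps}}

\noindent\textbf{Proof of Lemma \ref{lem:image}}. We have
$\hat f^{-1}(B\times Z)=B\times Y$ for every $B\in\B$. This gives property (i)
of Definition \ref{def:cps} for $f_*\mu$. It also shows that property (ii) for
$f_*\mu$ and $A\subseteq B\times Z$ is property (ii) for $\mu$ and
$\hat f^{-1}(A)\subseteq B\times Y$. So $f_*\mu$ is a CPS.

By the first half of Fact \ref{fact:measures}, the map
$\mu\mapsto\mu_B(\hat f^{-1}(A))$ is Borel for all $B$ and all Borel $A$. By the
second half, each of the countably many coordinates $\mu\mapsto(f_*\mu)_B$ is
then Borel, and so is $f_*$. If $f$ is continuous, then continuity of $f_*$
follows from $\int\varphi\,d(f_*\mu)_B=\int\varphi\circ\hat f\,d\mu_B$ for
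bounded continuous $\varphi$.\hfill$\blacksquare$

\section*{Appendix B. Proofs for Section \ref{sec:terminal}}

For a finite sequence $u$ of natural numbers, let $[u]\subseteq\N^{\N}$ be the
set of infinite sequences that begin with $u$, and let $uk$ be $u$ followed by
$k$.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lem:inverse}}. Let $q$ be a continuous map
from a Polish space onto $Y$. By Fact \ref{fact:polish}.(i), we may refine the
topology of that space so that $f\circ q$ is continuous as well. Fact
\ref{fact:polish}.(ii) then gives a continuous surjection $p:\N^{\N}\to Y$ such
that $F:=f\circ p$ is continuous. Note that $F$ maps onto $Z$.

\textit{The set $N$.} For each finite sequence $u$, choose a Borel set $E_u$ of
least $\lambda$-measure subject to
\begin{equation}\label{eq:hull}
F([u])\subseteq E_u\subseteq\overline{F([u])}.\tag{B.1}
\end{equation}
The minimum is attained, because the Borel sets satisfying (\ref{eq:hull})
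include the closure and are stable under countable intersections. Since
$[u]=\bigcup_k[uk]$, the set $E_u\cap\bigcup_kE_{uk}$ also satisfies
(\ref{eq:hull}). By minimality, $E_u\setminus\bigcup_kE_{uk}$ is null. There are
countably many $u$, so the Borel set
\begin{equation*}
N:=\bigcup_u\Bigl(E_u\setminus\bigcup_kE_{uk}\Bigr)
\end{equation*}
is null too.

\textit{The map $g$.} For $z\in Z$, build $x(z)\in\N^{\N}$ one term at a time,
starting from the empty sequence. If $u$ has been built, append the least $k$
such that $z\in E_{uk}$; if there is no such $k$, append $1$. The sets $E_{uk}$
are Borel and countable in number, so by induction each term is a Borel function
of $z$. Hence $x$ and $g:=p\circ x$ are Borel.

\textit{Verification.} Let $z\notin N$. For the empty sequence $u$ we have
$z\in E_u=Z$, and whenever $z$ lies in some $E_u$, it lies in some $E_{uk}$.
Thus $z\in E_u\subseteq\overline{F([u])}$ for every initial segment $u$ of
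$x(z)$. By continuity of $F$, every closed ball of positive radius around
$F(x(z))$ contains $F([u])$ for one of these segments, and so contains $z$.
Therefore $z=F(x(z))=f(g(z))$.\hfill$\blacksquare$

\end{document}
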